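# Secure Refinement of Atomic Events for Multicore and Interruptible Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel is usually proved secure on a specification with atomic events, although its handlers may overlap on several cores or be interrupted. We determine when a secure fine-grained implementation exists. We consider deterministic kernels, Rushby's noninterference, linearizable implementations with one asynchronous core per security domain, and shared memory without write-only locations. Locations may have unbounded size.

For every information-flow policy, a kernel has a secure deadlock-free implementation if and only if it is secure and its events from unrelated domains commute. Loads and stores then suffice. If no handler may wait for a suspended handler, the same kernels remain implementable, but atomic steps may have to access several locations. No fixed number suffices for all policies. For every partially ordered policy we determine the required number within a factor of three. It is exactly 2 for a linear order with at least three levels, and it is $2^{c-1}-1$ or $2^{c-1}$ for the lattice of subsets of $c\ge3$ categories.

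## 1 Introduction

A separation kernel reacts to events on behalf of security domains, and must let information flow only as a policy permits. The standard formulation of this requirement is noninterference [2,3], which is normally stated for atomic events. The information-flow proof of seL4, for example, relies on interrupts being disabled in the kernel [4].

Zhao, Sanán, Zhang and Liu introduced π-Core to reason about events that are not atomic [1]. They treat multicore concurrency and interruptible concurrency, and name noninterference and event refinement as future work. Later research supplies compositional unwinding conditions [5], security-preserving refinement [6], and a security logic based on commutativity [7]. These methods verify a given implementation. They do not say whether a secure atomic specification has any secure implementation to verify.

Without a policy, existence is well understood. Compare-and-swap is universal [8], and it implements multi-word compare-and-swap [9] and single-writer atomic copy [10]. These constructions let processes communicate in both directions. Under a policy, a low domain must not even notice that a high domain is running.

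Some one-way synchronization is classical. Readers can validate their reads without writing [11,12]. Multilevel databases have concurrency control without covert channels [13], and the partial orders that permit globally consistent event ordering have been studied [14]. The scalable commutativity rule [15] derives conflict-free execution of a given region of a history from commutativity. Recently, Attiya, Oshman, Schiller and Travers [16] obtained possibility and impossibility results for concurrent objects that leak no more than their specifications. We know of no earlier characterization of the implementable kernels for arbitrary policies, or of the atomic instructions that a policy requires.

In this paper we address both questions, for the two kinds of concurrency in [1]. All results below concern the model of Section 2. It is deterministic and asynchronous, it has one core per domain, and a core sees the content of every location that it accesses. The constructions use locations of unbounded size. The contributions are as follows.

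1. For every policy, transitive or not, a kernel has a secure deadlock-free implementation exactly when it is secure and events of unrelated domains commute. We give a universal construction from loads and stores. For explicitly given finite kernels, the criterion is decidable in polynomial time. (Section 3)

2. We define the *width* of a policy as the number of locations that atomic steps must access for all these kernels to have interruptible, that is, obstruction-free, implementations. For every partial order the width lies between $\rho/3+1$ and $\rho+2$, where $\rho$ is an explicit parameter of the order. (Section 4)

3. Every positive integer is the width of some policy, so no instruction on a bounded number of locations is universal. Compare-and-swap already fails for three linearly ordered levels. Two-location steps suffice for any number of linearly ordered levels, whereas the width grows exponentially with the number of categories. (Section 5)

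## 2 Kernels and Their Implementations

This section defines atomic specifications and fine-grained systems, and proves three lemmas used throughout.

### 2.1 Policies and Kernels

A *policy* is a reflexive relation $\leadsto$ on a finite set $D$ of domains. Put $In(v)=\{u\mid u\leadsto v\}$. Two domains are *unrelated* if neither flows to the other. A domain is *inner* if it flows to some other domain, and is a *sink* otherwise. A policy is *acyclic* if it has no cycles apart from loops.

A *kernel* $M$ consists of a set of states with an initial state, a set $A$ of events, a map $dom:A\to D$, and total transition and output functions. Parameters are regarded as part of an event. We write $out(\alpha,a)$ for the output of $a$ after the sequence $\alpha\in A^*$.

An occurrence $e$ in $\alpha$ *reaches* $u$ if $\alpha$ has a subsequence $e=e_1,\dots,e_m$ with
$$dom(e_1)\leadsto\cdots\leadsto dom(e_m)\leadsto u.$$
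The subsequence of the occurrences that reach $u$ is denoted $ip_u(\alpha)$. This is Rushby's intransitive purge [3]. For transitive policies it is the purge of Goguen and Meseguer [2].

**Definition 1.** A kernel is *secure* if $out(\alpha,a)=out(ip_{dom(a)}(\alpha),a)$ for all $\alpha,a$. It *commutes* if $out(\alpha ab\beta,c)=out(\alpha ba\beta,c)$ whenever $dom(a)$ and $dom(b)$ are unrelated. It is *admissible* if it is secure and commutes.

### 2.2 Implementations

A *system* has sequentially consistent shared locations with given initial values, and one deterministic core with private state for each domain. As in a parallel event system of [1], a core executes its events one at a time, and steps of different cores interleave.

An idle core may *trigger* an event of its domain. This step accesses no location and makes the core busy. In a step of a busy core, the private state selects a finite set of locations. The core atomically reads them, updates them and its private state, and possibly *returns* an output and becomes idle. The step *changes* a location if it leaves a different value there.

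A system has *width* $k$ if no step accesses more than $k$ locations. Thus width 1 includes every single-location read-modify-write instruction.

A *schedule* is a word $\sigma$ over $A$. The letter $a$ makes core $dom(a)$ take a step, which triggers $a$ if the core is idle. We identify a schedule with the run it produces. A *configuration* consists of the memory and all private states. The observation $obs_u(\sigma)$ is the sequence of the steps of $u$, including the values read.

**Definition 2.** A system is *secure* if $obs_u(\sigma)=obs_u(ip_u(\sigma))$ for all finite $\sigma$ and all $u$. It *implements* $M$ if it is linearizable [17]. That is, in every finite run, the returned events and some of the pending events can be arranged in a sequence such that

- an event that returned before another was triggered precedes it, and
- every returned event has the output that $M$ gives it in this sequence.

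An infinite run is *fair* if every core that remains busy forever takes infinitely many steps. A system is *deadlock-free* if infinitely many events return in every fair run.

A system is *interruptible* if, from every reachable configuration, a busy core that runs alone eventually returns. This is obstruction-freedom [18]. It says that a handler suspended at an arbitrary point does not block another handler.

### 2.3 Independence and Views

A system is *single-writer* if it has one location $x_u$ for each domain, only $u$ changes $x_u$, and $v$ accesses $x_u$ only if $u\leadsto v$. We call $x_u$ the *register* of $u$.

Similarly, a kernel is *owned* if its state has one component per domain, an event of $v$ changes only the component of $v$, and its effect and output depend only on the components of $In(v)$.

**Lemma 1.** Single-writer systems are secure. Owned kernels are admissible.

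*Proof.* This is the access-control argument of [3]. If $ip_u$ retains a step of $v$, it retains every earlier step of every domain in $In(v)$. By induction along the run, each retained step reads the same values before and after purging. The same argument shows that owned kernels are secure. They commute because an event neither reads nor writes the component of an unrelated domain. ∎

Our lower bounds do not assume static access rights. They use only the following consequences of security.

**Lemma 2.** Consider runs of a secure system from a reachable configuration.

1. Suppose that only domains in $U\cup V$ take steps, and that no domain in $U$ flows to a domain in $V$. Then deleting the steps of $U$ does not change the observations of $V$.
2. Let $u\not\leadsto v$. Let $\tau$ be a finite sequence of steps of $u$, followed by a finite sequence $\tau'$ of steps of $v$. Then $\tau'$ accesses no location changed by a step of $\tau$.
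3. If, in addition, $\tau$ accesses no location changed by a step of $\tau'$, then $\tau\tau'$ and $\tau'\tau$ end in the same configuration. This is always the case when $u$ and $v$ are unrelated.

*Proof.* (1) The two schedules have the same purge for each $v\in V$.

(2) By (1), $\tau'$ reads the same values from the same locations after every prefix of $\tau$. Suppose that a step of $\tau$ changes a location that $\tau'$ accesses. Run $\tau'$ just before that step, and alternatively just after it. Its first access to the location reads different values, a contradiction.

(3) Both sequences read the same values in either order, and they change disjoint sets of locations. For unrelated domains, the additional hypothesis follows from (1) and (2) with the roles exchanged. ∎

The next definition describes what a domain can learn through single-writer registers. It resembles van der Meyden's function $ta$ [19], but it does not directly record the order of events from unrelated domains. Let $rec_u(\varepsilon)$ be an empty record, and put
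$$view_u(\alpha)=(rec_v(\alpha))_{v\in In(u)},\qquad
rec_u(\alpha a)=\begin{cases}(a,view_u(\alpha))&\text{if }dom(a)=u,\\ rec_u(\alpha)&\text{otherwise.}\end{cases}$$

**Lemma 3.** For an admissible kernel there is a function $F$ with $out(\alpha,a)=F(view_{dom(a)}(\alpha),a)$.

*Proof.* Name each occurrence by its domain and its position among the occurrences of that domain. A record of $v$ contains the previous record of $v$. It therefore lists all occurrences of $v$ so far, each with its event and its view.

Unfolding $view_u(\alpha)$ recursively yields exactly the occurrences that reach $u$. If two of them, $e$ and $f$, satisfy $dom(e)\leadsto dom(f)$, the view of $f$ tells whether $e$ precedes $f$. Hence $view_u(\alpha)$ determines $ip_u(\alpha)$ up to exchanges of adjacent events from unrelated domains. By admissibility, it determines the output. ∎

## 3 Secure Implementation on Multicore Processors

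This section characterizes the implementable kernels, and then shows that the progress guarantee cannot be raised to starvation-freedom at width 1.

### 3.1 The Characterization

**Theorem 1 (Multicore Implementation).** For every policy and every kernel $M$, the following are equivalent.

1. $M$ is admissible.
2. $M$ has a secure, deadlock-free, single-writer implementation that uses only loads and stores.
3. $M$ has a secure implementation, of any width, in which events terminate when they are executed one after another.

Clearly (2) implies (3). We prove that (3) implies (1) here, and that (1) implies (2) in Section 3.2.

For $\alpha\in A^*$, let $ser(\alpha)$ be the schedule that runs the events of $\alpha$ to completion one after another. By linearizability, its outputs are those of $M$. If $dom(a)$ and $dom(b)$ are unrelated, Lemma 2 shows that $ser(\alpha ab)$ and $ser(\alpha ba)$ end in the same configuration. Thus $M$ commutes.

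For security, let $u=dom(a)$. The schedule $ser(\alpha a)$ has one block of letters for each event. Applying $ip_u$ retains exactly the blocks of the events in $ip_u(\alpha)\,a$.

Consider a retained block, of domain $v$. Let $\sigma$ and $\sigma'$ be the prefixes of the original and the purged schedule that end with this block. Every letter that reaches $v$ in $\sigma$ reaches $u$ in the whole schedule, through this block. Hence $ip_v(\sigma)=ip_v(\sigma')$, and $v$ behaves identically in $\sigma$ and $\sigma'$.

So every retained block is still a complete execution of its event, with the same output. The purged schedule is therefore $ser(ip_u(\alpha)\,a)$, which gives $out(\alpha,a)=out(ip_u(\alpha),a)$.

### 3.2 A Universal Construction

Fix a linear order of priority on $D$. The register $x_u$ has three fields:

- $rec$, a record, initially empty;
- $seq$, a counter, initially 0;
- $paths$, a set of simple paths of the policy, initially empty.

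The counter validates reads, as in [11,12]. The paths resolve contention on directed cycles, where a domain may be unable to answer the domain that it reads. Core $u$ executes an event $a$ as follows.

1. Read the registers of $In(u)\setminus\{u\}$, one at a time.
2. Set $paths$ to consist of the one-vertex path $u$ and all paths $p\,u$, where $p$ was read in line 1 and does not contain $u$.
3. If a counter read in line 1 is odd, or a path in $paths$ starts at a domain of higher priority than $u$, go to line 1.
4. Increment $seq$.
5. Read the registers of line 1 again. If some counter has changed, increment $seq$ and go to line 1.
6. Let $V$ consist of the records read in line 1 and the record of $u$. With one store, set $rec:=(a,V)$, increment $seq$, and set $paths:=\emptyset$. Return $F(V,a)$ in the same step.

The system is single-writer, so it is secure by Lemma 1.

*Linearizability.* Order the returned events by their last execution of line 4. Consider this instant for an event of $u$, and let $v\in In(u)\setminus\{u\}$.

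The counter of $v$ had the same even value before and after the instant. Counters only increase, so at the instant $v$ is not between line 4 and its following increment. Hence exactly those events of $v$ that come earlier in our order have stored their records. A record changes only together with its counter, so line 1 read the record that is current at the instant.

By induction, $V=view_u(\alpha)$, where $\alpha$ is the sequence of earlier events. The output is correct by Lemma 3.

*Deadlock-freedom.* Suppose that only finitely many events return in a fair run. From some time on, a nonempty set $P$ of cores is busy forever. All other cores are idle forever, with even counters and no paths.

By induction on $m$, the following eventually holds permanently for every $u\in P$: the $m$-vertex paths in $x_u$ are exactly the simple $m$-vertex paths inside $P$ that end in $u$. Indeed, $u$ executes lines 1 and 2 infinitely often, and it computes these paths from the $(m-1)$-vertex paths that it reads. Since $m\le|D|$, all the path sets stabilize.

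Choose a strongly connected component $C$ of $P$ with no incoming flow from $P\setminus C$. Let $u$ have the highest priority in $C$. Eventually every other member of $C$ always fails line 3, so its counter stays even and constant. Every other member of $In(u)$ is either in $C$ or idle. Hence $u$ passes lines 3 and 5 and returns, a contradiction. This completes the proof of Theorem 1. ∎

**Corollary 1.** For a finite kernel given by its transition and output tables, the conditions of Theorem 1 are decidable in polynomial time.

*Proof.* Eggert, van der Meyden, Schnoor and Wilke [20] show that security with respect to $ip$ is decidable in polynomial time for finite deterministic machines with state observations. Apply this with $u$ observing the tuple of outputs that its events would give in the current state. Commutation says that, from each reachable state, $ab$ and $ba$ lead to equivalent states whenever their domains are unrelated. Equivalence of Mealy machine states is decidable in polynomial time. ∎

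### 3.3 Limits on Progress

A system is *starvation-free* if every triggered event returns in every fair run.

**Proposition 1.** Some admissible kernel has no secure starvation-free implementation of width 1.

*Proof.* Let $u\leadsto h$ and $v\leadsto h$ be the only flows between distinct domains. Each of $u$ and $v$ increments its own counter, and an event of $h$ returns both counters. This kernel is owned.

A *round* consists of one complete increment by each of $u$ and $v$. Rounds terminate because $u$ and $v$ behave as if they ran alone. Alternate rounds with single steps of one event of $h$, beginning with a round. This event returns some pair $(i,j)$. Append one more round.

By Lemma 2, we may choose the order within each round without changing the result. Putting $u$ first in all rounds gives $i\ge j$, and putting $v$ first gives $j\ge i$. Thus $i=j$.

Let $s$ be the step of $h$ between rounds $i$ and $i+1$. The increments of round $i+1$ change disjoint sets of locations. So one of them, say that of $u$, changes nothing that $s$ accesses. Put $u$ first in all rounds. By Lemma 2, we can move this increment before $s$, and then before the $i$-th increment of $v$. The result is still $(i,i)$, but the counters now never have that value. ∎

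## 4 Secure Implementation under Interrupts

The construction of Section 3.2 waits in line 3 for a handler that may have been suspended. This section determines the cost of removing such waiting. We state the result, prove the lower bound, and then develop the construction for the upper bound.

### 4.1 The Width of a Policy

**Definition 3.** The *width* $W$ of a policy is the least $k\ge1$ such that every admissible kernel has a secure interruptible implementation of width $k$.

By Theorem 1, inadmissible kernels have no such implementation at any width. Let $\Delta$ be the maximum of $|In(w)|$ over inner $w$, or 1 if there is no inner domain.

**Lemma 4.** $W\le\Delta$ for every policy.

*Proof.* Each inner domain $u$ keeps its record in $x_u$. It executes $a$ in one step, which reads $V=(x_v)_{v\in In(u)}$, stores $(a,V)$, and returns $F(V,a)$.

A sink keeps its record privately. It obtains the other records by a *snapshot*: it reads the registers repeatedly until two consecutive passes agree [21]. Registers never repeat a value, so the result is their simultaneous content at an instant between these passes. A snapshot terminates when the core runs alone.

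Linearize each event at its single step or at its snapshot, and apply Lemmas 1 and 3. ∎

This bound can be far from optimal. Let the policy be a partial order $\le$, and write ${\downarrow}w$ for $In(w)$. The *base* $B$ is the set of domains $u$ satisfying at least one of the following conditions.

- **(B1)** $u$ is a common lower bound of two incomparable domains, at least one of which is inner.
- **(B2)** $u$ is incomparable with some $u'$, and $u,u'$ have a common inner upper bound.

All members of $B$ are inner, and $B$ is downward closed. Closure is clear for (B1). For (B2), any $z<u$ is either incomparable with $u'$, and satisfies (B2), or below $u'$, and satisfies (B1). Define
$$\rho=\max\{\,|{\downarrow}w\cap B| : w\text{ inner}\,\},$$
with $\rho=0$ if there is no inner domain.

**Theorem 2 (Interruptible Implementation).** For every partially ordered policy,
$$\rho/3+1\ \le\ W\ \le\ \rho+2 .$$
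The lower bound holds even if only finite kernels are to be implemented.

### 4.2 Lower Bounds

We prove two bounds that do not need transitivity. They isolate a decisive step of a suspended operation, a technique also used by Guerraoui and Kapałka for transactional memory [22].

**Theorem 3.** Let the policy be acyclic, and suppose that every finite admissible kernel has a secure interruptible implementation of width $k\ge1$. Let $w$ be inner.

1. If $S\subseteq In(w)\setminus\{w\}$ is connected in the graph that joins unrelated domains, then $|S|\le k-1$.
2. If $t'$ is unrelated to $w$, then $|In(w)\cap In(t')|\le2(k-1)$.

Choose $t\ne w$ with $w\leadsto t$. For part 2, put $S=In(w)\cap In(t')$. We may assume that $S$ is nonempty.

The *relay kernel* has one flag for each $u\in S$, initially lowered, and a port, initially $\bot$. Its events are as follows.

- $set_u$, of domain $u\in S$, raises the flag of $u$.
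- $relay$, of domain $w$, copies the set of raised flags to the port and returns that set.
- $get$, of domain $t$, returns the port.
- $peek$, of domain $t'$, returns the set of raised flags. It is present only in part 2.

This kernel is finite and owned. Fix a secure interruptible implementation of width $k$. We consider only runs in which each event is triggered at most once.

Neither $t$ nor $t'$ flows to a member of $S\cup\{w\}$. Also, $w$ flows neither to a member of $S$ nor to $t'$. We use these facts through Lemma 2(1).

Call a run $\sigma$ of $S\cup\{w\}$ *exposed* if some $set_u$ has returned in it, or if $peek$, run alone after $\sigma$, returns a nonempty set. To *probe* an exposed run, execute $peek$, if present, and then $get$. Put $\chi(\sigma)=1$ if $get$ returns $\emptyset$, and $\chi(\sigma)=0$ otherwise. This value depends only on the memory after $\sigma$.

**Lemma 5.** Let $\sigma$ be exposed. In every extension of $\sigma$ by $S\cup\{w\}$ in which $relay$ has returned, its output is $\emptyset$ if and only if $\chi(\sigma)=1$.

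*Proof.* Insert the probe after $\sigma$. This does not affect $S\cup\{w\}$. Since $\sigma$ is exposed, some $set_u$ precedes $get$ in every linearization. If $relay$ returns $\emptyset$, it precedes that $set_u$, so $get$ returns $\emptyset$. Conversely, $get$ returns $\emptyset$ only if $relay$ copied and returned $\emptyset$. ∎

**Lemma 6.** Let $\sigma$ be a run of $S$ after which $relay$, run alone, returns $\emptyset$. For each $u\in S$, let $\tau_u$ be a sequence of steps of $u$ such that $\sigma\tau_u$ is exposed. Join $u$ and $v$ if $\sigma\tau_u\tau_v$ and $\sigma\tau_v\tau_u$ end in the same configuration. Then every connected component $K$ has $|K|\le k-1$.

*Proof.* Let $Y_u$ be the set of locations changed by steps of $\tau_u$. Of any two members of $S$, one does not flow to the other. By Lemma 2, the sets $Y_u$ are pairwise disjoint.

Let $relay$ take $N$ steps when run alone after $\sigma$, and let $\pi_p$ be its first $p$ steps. Inserting $\pi_p$ after $\sigma$ does not affect the observations of $S$ or $t'$. So $\sigma\pi_p\tau_u$ is exposed, and $\tau_u$ still changes exactly $Y_u$. Put $\chi_u(p)=\chi(\sigma\pi_p\tau_u)$. Then $\chi_u(0)=0$, because $get$ returns $\bot$. Also $\chi_u(N)=1$, by Lemma 5.

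If $u$ and $v$ are joined, then $\sigma\pi_p\tau_u\tau_v$ and $\sigma\pi_p\tau_v\tau_u$ also end in the same configuration, since the steps of $S$ read and write the same values as they do without $\pi_p$. Complete $relay$ from this configuration. Lemma 5 gives $\chi_u(p)=\chi_v(p)$.

Hence there is a single $p$ with $\chi_u(p)=0$ and $\chi_u(p+1)=1$ for all $u\in K$. Let $s$ be step $p+1$ of $relay$.

The step $s$ changes some location $y$, because $\chi$ depends only on the memory. By Lemma 2(2), $y$ belongs to no $Y_u$.

Moreover, $s$ accesses a location in $Y_u$ for every $u\in K$. Otherwise $\sigma\pi_p\tau_us$ and $\sigma\pi_ps\tau_u$ would end in the same configuration by Lemma 2(3), and Lemma 5 would give $\chi_u(p)=\chi_u(p+1)$.

Thus $s$ accesses at least $|K|+1$ locations. ∎

*Proof of Theorem 3.* For part 1, let $\sigma$ be empty and let $\tau_u$ be a complete execution of $set_u$. Unrelated domains are joined by Lemma 2(3), so Lemma 6 applies.

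For part 2, we first show that $S$ has only finitely many runs. Otherwise König's lemma gives an infinite run. By acyclicity, among the domains with infinitely many steps there is one to which none of the others flows. By Lemma 2(1), it eventually behaves as if it ran alone. It then returns, a contradiction.

Choose a longest run $\sigma$ of $S$ after which $peek$ returns $\emptyset$. The empty run has this property, so $\sigma$ exists. No $set_u$ has returned in $\sigma$. Thus every $u\in S$ has a next step $\tau_u$, and $\sigma\tau_u$ is exposed by maximality.

If $relay$ runs alone after $\sigma$, a subsequent $peek$ still returns $\emptyset$. Hence $relay$ returns $\emptyset$, and Lemma 6 applies.

Each $Y_u$ is nonempty, because $\tau_u$ changes the answer of $peek$. Choose $u\in S$ that flows to no other member of $S$. The single step $\tau_u$ accesses a location in $Y_u$, so it accesses at most $k-1$ of the other sets $Y_v$. By Lemma 2(3), all remaining $v$ are joined to $u$. The component of $u$ therefore has at least $|S|-(k-1)$ members. By Lemma 6 it has at most $k-1$. ∎

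*Proof of the lower bound in Theorem 2.* Let $k$ be as in Theorem 3, and put $r=k-1$.

Let $w'$ be inner, and let $K$ be a component with at least two members of the incomparability graph on ${\downarrow}w'\setminus\{w'\}$. We claim that its downward closure satisfies $|{\downarrow}K|\le3r$.

Part 1 of Theorem 3 gives $|K|\le r$. Any $z\in{\downarrow}K\setminus K$ is comparable with every member of $K$. It cannot lie below one member and above an incomparable member. By connectedness, it lies below all of $K$. In particular, it lies below any fixed pair of incomparable members, and both are inner. Part 2 gives $|{\downarrow}K\setminus K|\le2r$, which proves the claim.

Now let $w$ be inner and let $X={\downarrow}w\cap B$ be nonempty. If $X$ has several maximal elements, they lie in one component $K$ for $w'=w$, and $X\subseteq{\downarrow}K$. Otherwise $X={\downarrow}u$ for some $u\in B$. If $u$ satisfies (B1), part 2 gives $|X|\le2r$. If it satisfies (B2), the claim gives $|X|\le3r$. Hence $\rho\le3r$. ∎

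### 4.3 Ordering Events on a Chain

The main step towards the upper bound is a protocol for levels $1<\dots<n$ in which each step reads at most one lower register. It must order all events, although no level learns anything about the levels above it.

A *move* of level $j$ atomically reads at most one register $x_i$ with $i<j$, and appends a description of itself to $x_j$. The description includes its event and the value read. Two moves *conflict* if they have the same level, or if one reads the register of the other's level.

In a finite sequence of moves, the *causal order* is the transitive closure of "earlier and conflicting". A *history* is such a sequence up to exchanges of adjacent nonconflicting moves, that is, a Mazurkiewicz trace [23]. A subsequence of a history is again regarded as a history. Write $H\sqsubseteq H'$ if $H$ is the restriction of $H'$ to a causally downward closed set of moves.

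Let $H^{\le m}$ consist of the moves of levels at most $m$. It is determined by $x_1,\dots,x_m$, since each read records which conflicting moves preceded it. Also, $H\sqsubseteq H'$ implies $H^{\le m}\sqsubseteq H'^{\le m}$.

**Definition 4 (Normal Order).** Let $H$ have only levels at least $i$, and let $z_1,\dots,z_q$ be its moves of level $i$. Put each other move into the block $P_r$, where $z_r$ is the first of these moves that it causally precedes. If there is none, put it into $P_{q+1}$. Define
$$N_i(H)=N_{i+1}(P_1)\,z_1\cdots N_{i+1}(P_q)\,z_q\,N_{i+1}(P_{q+1}),$$
where $N_{n+1}$ of the empty history is empty.

A level can fix a prefix of the normal order by reading the lower registers in descending order.

**Lemma 7.** Let $H\sqsubseteq H'$ have only levels at least $i$. Let $z$ be a move of level $j$ that is followed in $H$ by moves of level $j$ reading $x_{j-1},x_{j-2},\dots,x_i$, in this order. Then $N_i(H)$ and $N_i(H')$ agree up to and including $z$.

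*Proof.* We use induction on $j-i$. The moves $z_1,\dots,z_q$ of level $i$ in $H$ are the first $q$ such moves in $H'$, and they have the same causal predecessors there. Hence the blocks satisfy $P_r=P'_r$ for $r\le q$. This proves the lemma unless $z\in P_{q+1}$. In particular, it covers $j=i$.

Suppose $z\in P_{q+1}$. Then the listed reads also lie in $P_{q+1}$. Let $y$ be the listed read of $x_i$. Let $Q$ consist of $y$ and the moves of $P_{q+1}$ that causally precede it in $H$.

If $H'$ has a further move $z_{q+1}$ of level $i$, that move conflicts with $y$ and is not in $H$. It therefore follows $y$. Thus $Q\subseteq P'_{q+1}$, whether or not $z_{q+1}$ exists.

A move of $P'_{q+1}$ that causally precedes a move of $Q$ lies in $H$, hence in $P_{q+1}$, and hence in $Q$. Therefore $Q\sqsubseteq P_{q+1}$ and $Q\sqsubseteq P'_{q+1}$.

The history $Q$ contains $z$ and the listed reads of $x_{j-1},\dots,x_{i+1}$. By induction, $N_{i+1}(P_{q+1})$ and $N_{i+1}(P'_{q+1})$ both agree with $N_{i+1}(Q)$ up to $z$. ∎

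The normal order cannot itself serve as the linearization, because high moves can affect the relative order of low moves. We therefore use a separate normal order to insert each level into the sequence of the levels below it.

An event $e$ of level $j$ executes *phases* $m=j,j+1,\dots,n$. Phase $m$ consists of a *marker* move $\mu_m(e)$, which reads no lower register, followed by moves reading $x_{j-1},\dots,x_1$. From now on, histories are those of this protocol, with each level executing its events one at a time.

A history is *complete* if every event with a move in it has finished phase $n$. For complete $H$, we define a sequence $G_m(H)$ of its events of levels at most $m$. Let $G_0(H)$ be empty. To obtain $G_m(H)$, scan the markers $\mu_m(e)$ in the order $N_1(H^{\le m})$, and proceed as follows.

- If $e$ has level $m$, output $e$.
- Otherwise, output in order all events of $G_{m-1}(H)$ up to and including $e$ that have not yet been output.

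For arbitrary $H$, let $\overline H$ be obtained by appending the missing moves of the unfinished events, in increasing order of level. Put $G_m(H)=G_m(\overline H)$. The definitions give the following property.

**(P)** $G_m(H)$ depends only on $H^{\le m}$, and is obtained from $G_n(H)$ by deleting the events of levels above $m$.

**Lemma 8.** If $e$ has finished phase $m$ in $H$ and $H\sqsubseteq H'$, then $G_m(H)$ and $G_m(H')$ agree up to and including $e$.

*Proof.* We use induction on $m$. Both $\overline H$ and $\overline{H'}$ extend $H$. By Lemma 7, the two normal orders being scanned agree with $N_1(H^{\le m})$ up to $\mu_m(e)$. This common prefix consists of moves of $H$.

If the prefix contains $\mu_m(f)$ for an event $f$ of level below $m$, then $f$ has finished phase $m-1$ in $H$. By induction, $G_{m-1}(H)$ and $G_{m-1}(H')$ agree up to $f$. So the two scans produce the same output through $\mu_m(e)$, and by then they have output $e$. ∎

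Let $Done(H)$ be the shortest prefix of $G_n(H)$ containing all events that have finished phase $n$. By Lemma 8, $Done(H)$ is a prefix of $Done(H')$ whenever $H\sqsubseteq H'$.

### 4.4 The Upper Bound

We first describe the inner domains outside $B$. Let $u$ be one of them. The inner domains at or above $u$ form a chain, since otherwise $u$ would satisfy (B1). Let $w$ be the largest. We call $T={\downarrow}w\setminus B$ a *tower*, and put $B_T={\downarrow}w\cap B$.

Every member of $T$ determines the same $w$, so the towers partition the inner domains outside $B$. Since (B2) fails on $T$, every member of $T$ is comparable with all of ${\downarrow}w$. Thus $T$ is a chain lying above $B_T$. Since (B1) fails on $T$, a sink above some member of $T$ is comparable with $w$. It therefore lies above all of $T$.

*The construction.* Domains in $B$ execute each event in one step, as in Lemma 4. This takes width at most $\rho$.

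Each tower $T$ runs the protocol of Section 4.3, with its members numbered $1,\dots,n$. Every move also reads and logs all registers of $B_T$. This takes width at most $\rho+2$. After its last move, an event takes a snapshot of the registers that its domain may read. It computes its output from the snapshot as described below. A sink only takes a snapshot.

The system is single-writer, hence secure. It is interruptible, because each event consists of a bounded number of steps and at most one snapshot.

*The linearization.* An *epoch* of $T$ is a maximal time interval during which the registers of $B_T$ are constant. Their contents identify the epoch and determine the order of the epochs. An event of $T$ belongs to the epoch of its first move. We ignore any moves that it makes after this epoch.

Let $H_E$ be the history of the remaining moves of epoch $E$. It does not change after $E$ ends. If the epochs so far are $E_1,\dots,E_q$, put
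$$L_T=G_n(H_{E_1})\cdots G_n(H_{E_{q-1}})\;Done(H_{E_q}).$$
This sequence changes only by appending events. Within an epoch, this follows from Lemma 8. At the end of an epoch, it holds because $Done(H)$ is a prefix of $G_n(H)$.

Linearize a base event at its single step, and a returned sink event at its snapshot. Linearize tower events when they enter $L_T$, in the order of $L_T$. Those that enter because a base event ends the epoch are placed immediately before that base event.

A tower event enters $L_T$ no earlier than its first move. It has entered by its last move, since by then it has finished phase $n$ within its epoch, or the epoch has ended. So every event is linearized during its execution, and every tower event is linearized within its own epoch.

*The outputs.* By Lemma 3, it remains to show that each event can compute its view in this linearization. For base events this holds as in Lemma 4, because $B$ is downward closed.

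For a tower event $e$ of level $j$, the base records in its view are those of its epoch. The other records are computed recursively from the list of earlier events of levels at most $j$ in $L_T$, together with their epochs. When $e$ takes its snapshot, it already belongs to $L_T$. The snapshot determines every $H_E^{\le j}$, and so by (P) it determines this list.

A sink reads either the whole of a tower $T$, together with $B_T$, or no member of $T$. In the first case its snapshot determines $L_T$ with its epochs, and hence the current records of all members of $T$. It reads base records directly and keeps its own record privately. This completes the proof of Theorem 2. ∎

## 5 Case Studies

We apply the results to communication between partitions, the setting of the ARINC 653 study in [1], and to multilevel policies.

### 5.1 Communication between Partitions

A sampling port is written by one partition and read by partitions to which that partition flows. A kernel made of such ports is owned, so Theorem 1 applies.

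Now let two unrelated partitions append to one unbounded FIFO queue, which a third partition reads. Appends return a fixed value, and both senders flow to the receiver. This kernel is secure. It does not commute, because the receiver learns which message came first. By Theorem 1, it has no secure deadlock-free or interruptible implementation of any width.

A call that atomically forwards data from input ports to an output port is admissible. It is, however, costly to make interruptible.

**Corollary 2.** Let the policy be acyclic.

1. $W=1$ if and only if there are no distinct domains with $u\leadsto w\leadsto t$.
2. If the members of $In(w)\setminus\{w\}$ are pairwise unrelated for every inner $w$, then $W=\Delta$.

*Proof.* For (1), such a path gives $W\ge2$ by Theorem 3(1). Without such a path, $\Delta=1$ and Lemma 4 applies. For (2), combine Theorem 3(1) with Lemma 4. ∎

In particular, $d$ unrelated sources below one relay below one sink give width exactly $d+1$. The widths thus form a strict infinite hierarchy.

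The proof of Theorem 3(1) uses only properly nested runs. Its obstruction therefore also arises on a single processor whose handlers may interrupt one another.

### 5.2 Levels and Categories

**Corollary 3.** A linear order with at least three levels has width 2. The lattice of subsets of $c\ge3$ categories has width $2^{c-1}-1$ or $2^{c-1}$.

*Proof.* A linear order has $B=\emptyset$, so $W\le2$ by Theorem 2. Corollary 2 gives $W\ge2$.

In the lattice, $\Delta=2^{c-1}$. Let $w$ be a set of $c-1$ categories, and let $S$ consist of its $2^{c-1}-2$ nonempty proper subsets. The singletons are pairwise incomparable, and every member of $S$ is incomparable with some singleton in $S$. So $S$ is connected, and Theorem 3(1) gives $W\ge2^{c-1}-1$. ∎

## 6 Discussion and Conclusion

Our model assumes that a core sees every location it accesses, as it can when write permission includes read permission. The necessity of commutation depends on this assumption. Write-only memory would remove the obstruction for the FIFO queue of Section 5.1, but it would still not make bounded instructions universal.

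To see this, give each location fixed sets of readers and writers, with every writer flowing to every reader. Let a step learn only the contents that it may read. It may update any location that it may write, as a function of that location's content and of what the core knows.

**Proposition 2.** In this variant, for every $d\ge1$ there is a finite secure kernel over a partial order whose deadlock-free implementations all need width at least $d$.

*Proof.* Take flows $b\leadsto h_i$ and $a_i\leadsto h_i$ for $1\le i\le d$. The domains $b$ and $a_i$ have signal events. An event of $h_i$ returns which of $b$ and $a_i$ signalled first. Each signalling core behaves as if it ran alone, so its event terminates.

Insert the complete signal of $a_i$ after $p$ steps of the signal of $b$. Let $\chi_i(p)$ be the answer of $h_i$ after both have returned. It is $a_i$ for $p=0$, and $b$ for the last $p$.

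Inserting the signal of $a_j$, $j\ne i$, at the same position does not affect this answer, and neither does running $h_j$. Suppose $\chi_i(p)=b$ and $\chi_j(p)=a_j$. Running $a_i$ and then $a_j$ at position $p$ would force the cyclic order $b,a_i,a_j,b$. So all the $\chi_i$ are equal, and they change at a common step of $b$.

For each $i$, this step must update a location that $a_i$ writes and $h_i$ reads. Otherwise moving the signal of $a_i$ across it would not change the memory readable by $h_i$. These $d$ locations are distinct, because $a_j\not\leadsto h_i$ for $j\ne i$. ∎

Several limits remain. Theorem 2 leaves a factor of three. For general intransitive policies we have only Lemma 4 and, in the acyclic case, Theorem 3. The constructions store unbounded histories, so they settle existence rather than efficiency. We do not treat randomization, weak memory, shared clocks, or security relative to a fixed time-partitioned schedule. The proofs have not been mechanized.

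For stepwise development in a framework such as π-Core, the results give checks that can be made before any handler is written. Security and commutation of the atomic events decide whether a secure multicore refinement exists. For partially ordered policies, the parameter $\rho$ then gives, within a factor of three, the atomicity needed to make all such kernels interruptible.
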